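\documentclass[onecolumn,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\perm}{\operatorname{perm}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}

\title{The Photon Cost of Replacing Interference in Multi-photon Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multi-photon quantum neural networks (MPQNNs) are motivated by multi-photon interference. We ask how many non-interfering photons it takes to reproduce their output. The replacement sends each photon through the circuit once, uses neither feed-forward nor shared randomness, and has a bounded readout of unrestricted computational cost. For every Fock input with occupation numbers $s_1,\dots,s_k$ and $k\ge2$, we prove that the number of photons needed for a small constant error is $\Theta\big((\sum_{a\ne b}(s_as_b)^{2/3})^{3/2}\big)$, in the worst case over mode numbers, interferometers and bounded photon-counting observables. This is $\Theta(n^2)$ for $n$ photons in a twin-Fock state and $\Theta(n^3)$ for the input of boson sampling. The upper bound does not depend on the mode number, the layer number or the data dimension, and is attained with all photons entering a single mode of an enlarged network. For the boson sampling input, a lower bound $\Omega(n^3/\log n)$ holds even when the data enter through one layer of phase shifters. For general interferometers, the same bound holds even with shared randomness.
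\end{abstract}

\maketitle

\section{Introduction}

A quantum neural network (QNN) represents a function as the expectation value of an observable, measured after a circuit that depends on the data. Uploading the data repeatedly makes such models universal approximators \cite{Perez2020,Schuld2021}. In linear optics one can also add photons, which enlarges the Fourier spectrum \cite{Gan2022} and the learning capacity \cite{Wang2025}. The hardness of boson sampling \cite{Aaronson2011} suggests that interference between the photons could make these multi-photon QNNs (MPQNNs) far more expressive than networks without it.

Xiao \emph{et al.} \cite{Xiao2026} described the hypothesis space of an MPQNN with input $\lvert n,0,\dots,0\rangle$ and derived approximation rates from it. Their photon threshold was later improved in \cite{Senge2026}. The outputs of this model are the polynomials of degree at most $n$ in the single-photon detection probabilities, because photons that enter one mode are detected independently. Interference between photons requires several occupied input modes. Its effect on learning has been examined experimentally and numerically, with mixed conclusions \cite{Yin2025,Joly2025,Kar2026}.

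The known bounds leave the size of this effect open. For sensing one phase, twin-Fock states match quadratically many independent photons \cite{Holland1993}, while single photons in a Fourier interferometer gain only a constant factor \cite{Zimmermann2017}. In the other direction, classical light can characterize the whole interferometer \cite{Rahimi2013}, at a cost that grows with the mode number. Efficient classical algorithms cover restricted observables or random interferometers \cite{Monbroussou2026,Dou2026}.

Here we determine, up to absolute constants and for every Fock input, the worst-case number of independent photons needed to replace an MPQNN. Section \ref{sec:model} defines the comparison. Each independent photon passes through the circuit once, there is no feed-forward, and the readout is bounded. The answer is
\begin{equation}\label{eq:Lambda}
\Lambda(\bm s):=\Big(\sum_{a\ne b}(s_as_b)^{2/3}\Big)^{3/2}.
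\end{equation}
In Section \ref{sec:upper} we show that the single-mode input of \cite{Xiao2026}, with $O(\Lambda(\bm s))$ photons and parallel copies of the circuit, reproduces every MPQNN with input $\lvert\bm s\rangle$. In Section \ref{sec:lower} we prove the matching lower bound for networks without shared randomness. In Section \ref{sec:phase} we show that the cubic cost of the boson sampling input persists, up to a logarithm, if the encoding is restricted to one layer of phase shifters, or alternatively if shared randomness is allowed.

Several ideas come from earlier work. The upper bound uses U-statistics \cite{Hoeffding1948} of randomized measurements, as in classical shadows \cite{Huang2020}. The lower bound perturbs the circuit in directions that a given network measures poorly, following Liu and Acharya \cite{Liu2024}, and hides the remaining structure by Haar randomization, as in \cite{Aharonov2022}. The exponent $2/3$ arises from the same kind of optimization as in classical identity testing \cite{Valiant2017}. The network of Section \ref{sec:phase} rests on a suppression law of the type found in \cite{Tichy2010}.

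\section{Model of MPQNNs and Independent-Photon Networks}
\label{sec:model}

An MPQNN has $m$ modes and the input $\lvert\bm s\rangle=\lvert s_1,\dots,s_k,0,\dots,0\rangle$, with $s_1\ge\dots\ge s_k\ge1$ and $n=\sum_as_a$. Its circuit
\begin{equation}
U=U_LU_E(x)\cdots U_1U_E(x)U_0\in\mathrm U(m)
\end{equation}
alternates trainable blocks with encoding blocks. An encoding block may consist of phase shifters \cite{Xiao2026} or be a general interferometer that depends on the data \cite{Wang2025}. The photons are counted, and the observable $\hat O$ assigns a weight in $[-1,1]$ to each pattern of counts. The output is
\begin{equation}
h(U)=\langle\bm s\rvert\hat U^\dagger\hat O\hat U\lvert\bm s\rangle ,
\end{equation}
where $\hat U$ is the action of $U$ on Fock space. We take $U$ as the argument, so that a statement valid for all $U$ covers all data, all trainable parameters and all layer numbers.

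An \emph{independent-photon network} (IPN) uses $N$ photons that do not interfere with one another. Each is prepared in its own pure state of $(\CC^R\otimes\CC^m)\oplus\CC^{R'}$, where $R$ and $R'$ are arbitrary. It passes through $(I_R\otimes U)\oplus I_{R'}$, that is, through $R$ parallel copies of the circuit and $R'$ idle modes. The copies may be time bins of one device. Photon $l$ then passes through its own trainable block and is detected in a mode $y_l$. The output is
\begin{equation}
\tilde h(U)=\E\,w(y_1,\dots,y_N),
\end{equation}
for some real weights $w$. The states, final blocks and weights do not depend on $U$. We call the IPN \emph{bounded} if $|w|\le1$. Then $\tilde h$, like $h$, can be estimated to accuracy $\epsilon$ from $O(\epsilon^{-2})$ shots. A \emph{randomized} IPN draws a new IPN from a fixed distribution in every shot, so that its photons share a random seed. An IPN is not randomized unless we say so.

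A \emph{bunched} MPQNN has the input $\lvert N,0,\dots,0\rangle$ and the circuit $I_R\otimes U$, preceded by a trainable block. Its counts are multinomial \cite{Xiao2026}, so it is an IPN with identically prepared photons and symmetric weights. It has $L$ layers, each with $R$ parallel copies of the encoding block. If only one encoding block is allowed per layer, it has $RL$ layers.

The \emph{photon cost} $N_\epsilon(\bm s)$ is the least $N$ such that, for every $m$ and every observable, some bounded IPN with $N$ photons satisfies $\sup_U|h(U)-\tilde h(U)|\le\epsilon$. For $k=1$ the MPQNN is already an IPN, so we assume $k\ge2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Replacing an MPQNN by a Bunched MPQNN}
\label{sec:upper}

If the weights are unrestricted, a bunched MPQNN with only $n$ photons reproduces $h$ exactly (see Appendix \ref{apx:1}). So the hypothesis space alone does not register interference once parallel copies are allowed. These weights can be exponentially large, however. The following theorem shows how many photons make the representation usable.

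\begin{theorem}\label{thm:upper}
Let $\lvert\bm s\rangle$ occupy $k\ge2$ modes, let the observable have weights in $[-1,1]$, and let $N\ge C\Lambda(\bm s)$. There is a bunched MPQNN with $N$ photons and $R=O(k^6)$ such that, for all $U\in\mathrm U(m)$,
\begin{equation}
\E\,w=h(U),\qquad \Var w\le\frac{C\Lambda(\bm s)}{N}.
\end{equation}
Clipping $w$ to $[-1,1]$ gives a bounded network with error at most $\sqrt{C\Lambda(\bm s)/N}$. For an arbitrary $n$-photon input state of $k$ modes, the same holds with $k^2n^2$ in place of $\Lambda(\bm s)$.
\end{theorem}

The proof is given in Appendix \ref{apx:1}. The mode number does not enter the bound. When $m\gg N$, most detectors never fire and the counts are far too few to reconstruct $U$, yet they still yield a good estimate of $h(U)$. The optical part of the replacement does not depend on the observable.

H\"older's inequality gives $\Lambda(\bm s)\le kn^2\le n^3$. Hence no Fock input offers a superpolynomial saving of photons, for any encoding or depth. This is a statement about expressivity. The weights $w$ may take exponential time to compute, so there is no conflict with the hardness of boson sampling.

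\section{Photon Cost with General Encoding}
\label{sec:lower}

The bound of Theorem \ref{thm:upper} cannot be improved for any Fock input. One simple observable shows this.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\epsilon_0>0$ with the following property. Let $\lvert\bm s\rangle$ occupy $k\ge2$ modes, let $m\ge Cn^{10}$ be even, and let the observable be the parity $\pm1$ of the photon number in the last $m/2$ modes. Every bounded, non-randomized IPN with $\sup_{U\in\mathrm U(m)}|h(U)-\tilde h(U)|\le\epsilon_0$ has $N\ge c\Lambda(\bm s)$. Consequently,
\begin{equation}
N_{\epsilon_0}(\bm s)=\Theta(\Lambda(\bm s)).
\end{equation}
\end{theorem}

The proof is given in Appendix \ref{apx:2}. Table \ref{tab} lists some cases. The mechanism is bosonic enhancement. A weak coupling $X_{ab}$ between occupied modes changes the parity by about $\sum s_as_bX_{ab}^2$, so the MPQNN tests all couplings in one shot. An IPN must divide its photons among them. If $N_{ab}$ photons probe the pair $(a,b)$, it needs roughly $\sum(s_as_b/N_{ab})^2\lesssim1$. Minimizing $\sum N_{ab}$ under this constraint gives Eq.~(\ref{eq:Lambda}).

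\begin{table}[h]
\caption{Photon cost of some $n$-photon inputs, up to absolute constants.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{ll}
Input & $N_{\epsilon_0}(\bm s)$\\ \hline
$\lvert n-1,1\rangle$ & $n$\\
$\lvert n/2,n/2\rangle$ & $n^2$\\
$\lvert n-j,1,\dots,1\rangle$ with $j$ single photons & $nj^{3/2}+j^3$\\
$\lvert n/k,\dots,n/k\rangle$ & $kn^2$\\
$\lvert1,\dots,1\rangle$ & $n^3$
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Photon Cost with Phase Encoding or Shared Randomness}
\label{sec:phase}

Theorem \ref{thm:lower} lets the data range over all interferometers, and it excludes shared randomness. For the boson sampling input, either assumption can be dropped at the price of a logarithm. Let $U_{PS}(\bm x)=\operatorname{diag}(e^{ix_1},\dots,e^{ix_m})$ be the multivariate encoding proposed in \cite{Xiao2026}. When $U=U_1U_{PS}(\bm x)U_0$, an IPN can undo $U_0$ and $U_1$. The comparison is then with all one-layer networks of independent photons, of any width.

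\begin{theorem}\label{thm:phase}
Let $\lvert\bm s\rangle=\lvert1,\dots,1,0,\dots,0\rangle$, with $n$ sufficiently large.

(a) There is a one-layer MPQNN with circuit $U_1U_{PS}(\bm x)U_0$ on $\mathrm{poly}(n)$ modes such that every bounded, non-randomized IPN that approximates its output within $1/10$ for all $\bm x$ has $N\ge cn^3/\log n$.

(b) There is an observable on $m=\mathrm{poly}(n)$ modes such that every bounded IPN, even a randomized one, that approximates $h$ within $1/10$ on all of $\mathrm U(m)$ has $N\ge cn^3/\log n$.
\end{theorem}

The proof is given in Appendix \ref{apx:3}. By Theorem \ref{thm:upper}, the exponent $3$ is optimal in both parts. In particular, for functions of many phases, interference between single photons can save more than the quadratic factor that separates the Heisenberg and shot-noise limits for one phase.

\section{Conclusion}

We measured the value of multi-photon interference by the number of independent photons needed to replace it. For bounded networks that pass through the circuit once, without feed-forward or shared randomness, this number is $\Theta(\Lambda(\bm s))$ in the worst case. It is at most cubic in the photon number, and it is cubic for the input of boson sampling.

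Our lower bounds use polynomially many modes and do not cover feed-forward. It remains open how far feed-forward reduces the cost, and what the cost is when $m$ is comparable to $n$. Requiring an efficiently computable readout could increase the cost, and would connect this question to the computational hardness of boson sampling.

\appendix

\section{Proof of Theorem 1}
\label{apx:1}

We work in first quantization. The input is a state $\rho$ on the symmetric subspace of $(\CC^k)^{\otimes n}$, with $l$-photon marginals $\rho_l$. The observable is a symmetric function $o:[m]^n\to[-1,1]$. The $k\times k$ matrices $(E_t)_{ab}=\bar U_{ta}U_{tb}$ are positive semidefinite and sum to $I$. For families of matrices $A^{(l)}=(A^{(l)}_t)_{t\in[m]}$, define the symmetric multilinear form
\begin{equation}
H(A^{(1)},\dots,A^{(n)})=\sum_{\bm t\in[m]^n}o(\bm t)\Tr\big[\rho\,A^{(1)}_{t_1}\otimes\dots\otimes A^{(n)}_{t_n}\big].
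\end{equation}
Then $h(U)=H(E,\dots,E)$. We write $\Vert\cdot\Vert_2$ for the Hilbert--Schmidt norm.

Let $\hat E_1,\dots,\hat E_M$ be independent, identically distributed Hermitian families with mean $E$. Let $\hat h$ be the average of $H$ over all $n$-element subsets of them. Then $\E\hat h=h(U)$. Put $Z_l=\hat E_l-E$. Hoeffding's variance formula \cite{Hoeffding1948} states that
\begin{equation}\label{eq:hoeffding}
\Var\hat h=\sum_{l=1}^n\binom nl^2\binom Ml^{-1}\E\,|H(Z_1,\dots,Z_l,E,\dots,E)|^2 .
\end{equation}
For $M\ge2n$ we have $\binom Ml^{-1}\le l!\,(2/M)^l$. Centering is an orthogonal projection, so replacing a centered argument in Eq.~(\ref{eq:hoeffding}) by the uncentered one can only increase the expectation.

We first obtain $\hat E$ from one photon. Choose vectors $g_1,\dots,g_R\in\CC^k$ and probabilities $\pi_r$ whose moments up to degree six are those of a standard complex Gaussian vector. A product Gauss--Hermite rule has this property, and Carath\'eodory's theorem reduces it to $R=O(k^6)$ points. For a positive diagonal matrix $q$ of trace one, prepare the unit vector
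\begin{equation}\label{eq:probe}
\sum_r\sqrt{\pi_r}\,\lvert r\rangle\otimes q^{1/2}g_r .
\end{equation}
The photon is found in copy $r$ and mode $t$ with probability $p(r,t)=\pi_r\,g_r^\dagger q^{1/2}E_tq^{1/2}g_r$. In that case let $\hat E$ be the family that equals
\begin{equation}
K_r=q^{-1/2}(g_rg_r^\dagger-I)q^{-1/2}
\end{equation}
at $t$ and vanishes elsewhere. For an operator $F$ on $(\CC^k)^{\otimes l}$, write $\tilde F=(q^{-1/2})^{\otimes l}F(q^{-1/2})^{\otimes l}$.

\begin{lemma}\label{lem:probe}
We have $\E\hat E=E$. Let $\mu(t)=\Tr(qE_t)$, which is a probability distribution on $[m]$. For every $F$ and every $\bm t\in[m]^l$,
\begin{equation}
\sum_{r_1,\dots,r_l}\prod_{i=1}^lp(r_i,t_i)\,\big|\Tr[F\,K_{r_1}\otimes\dots\otimes K_{r_l}]\big|^2\le3^l\,\Vert\tilde F\Vert_2^2\prod_{i=1}^l\mu(t_i).
\end{equation}
\end{lemma}

\begin{proof}
Let $A=q^{1/2}E_tq^{1/2}$. Wick's formula gives $\E[(g^\dagger Ag)(gg^\dagger-I)]=A$, which is the first claim. It also gives
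\[
\E\big[(g^\dagger Ag)\,|g^\dagger\tilde Fg-\Tr\tilde F|^2\big]=\Tr A\,\Vert\tilde F\Vert_2^2+\Tr(A\tilde F\tilde F^\dagger)+\Tr(A\tilde F^\dagger\tilde F)\le3\mu(t)\Vert\tilde F\Vert_2^2 .
\]
This is the case $l=1$. It bounds the norm of the linear map $\tilde F\mapsto(\sqrt{p(r,t)}\Tr FK_r)_r$ between Hilbert spaces, and such norms multiply under tensor products.
\end{proof}

This estimator suffices unless one mode holds most of the photons. For that case we need a second lemma. Fix a rank-one projector $\Pi$ on $\CC^m$, and call a tensor factor \emph{excited} when it lies in $\ker\Pi$. The number of excitations in a set of factors is measured by the sum of $1-\Pi_l$ over that set.

\begin{lemma}\label{lem:swap}
Let $O$ be a contraction on $(\CC^m)^{\otimes\nu}$ that commutes with permutations of the factors. Let $\chi$ and $\Xi$ be unit vectors whose first $i$ factors are all unexcited and all excited, respectively. Suppose each has at most $n'$ excitations among the other factors, where $n'\ge1$. Then
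\begin{equation}
|\langle\Xi|O|\chi\rangle|^2\le(24\,i\,n'/\nu)^i .
\end{equation}
\end{lemma}

\begin{proof}
The claim is trivial unless $1\le i\le\nu/4$. Choose disjoint sets $B_1,\dots,B_i$ among the last $\nu-i$ factors, each of size $g=\lfloor\nu/i\rfloor-1\ge\nu/(2i)$. Let $T_j=g^{-1}\sum_{l\in B_j}S_{jl}$, where $S_{jl}$ swaps factors $j$ and $l$. The $T_j$ are Hermitian, act on disjoint factors and commute with $O$.

Let $v$ be a unit vector with at most $n'$ excitations in $B_j$. Suppose factor $j$ of $v$ is unexcited. Since $(1-S_{jl})\Pi_j\Pi_l=0$,
\[
\Vert(1-T_j)v\Vert^2\le\frac4g\sum_{l\in B_j}\Vert(1-\Pi_l)v\Vert^2\le\frac{4n'}g .
\]
Suppose instead that factor $j$ is excited. Then factor $l$ of $S_{jl}v$ is excited, and $z=T_jv$ has at most $n'+1\le2n'$ excitations in $B_j$. Hence
\[
\Vert z\Vert^2=\frac1g\sum_{l\in B_j}\langle(1-\Pi_l)z|S_{jl}v\rangle\le\sqrt{2n'/g}\,\Vert z\Vert .
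\]
Now insert $1=\prod_j(T_j+(1-T_j))$ into $\langle\Xi|O|\chi\rangle$ and expand. Let the factors $T_j$ act on $\Xi$ and the factors $1-T_j$ act on $\chi$. The bounds for different $j$ multiply, because they concern disjoint factors. Thus $|\langle\Xi|O|\chi\rangle|\le((2+\sqrt2)\sqrt{n'/g})^i$, and $(2+\sqrt2)^2<12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $|h|\le1$, the error after clipping is at most $\E|w-h|\le\sqrt{\Var w}$. It remains to construct $w$.

\emph{General input.} Prepare all photons in the state (\ref{eq:probe}) and take $w=\hat h$ with $M=N$. This is a symmetric function of the detections, and it has mean $h(U)$ already for $N=n$. If the first $l$ photons are detected at $(r_i,t_i)$, then
\[
H(\hat E_1,\dots,\hat E_l,E,\dots,E)=\Tr[F_{\bm t}\,K_{r_1}\otimes\dots\otimes K_{r_l}],\qquad F_{\bm t}=\Tr_{l+1,\dots,n}[\rho\,(I\otimes B_{\bm t})],
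\]
where $B_{\bm t}=\sum_{\bm t'}o(\bm t,\bm t')E_{t'_1}\otimes\dots\otimes E_{t'_{n-l}}$. We have $-I\le B_{\bm t}\le I$, so $-\tilde\rho_l\le\tilde F_{\bm t}\le\tilde\rho_l$. Therefore $\Tr[(\tilde\rho_l-\tilde F_{\bm t})(\tilde\rho_l+\tilde F_{\bm t})]\ge0$, that is, $\Vert\tilde F_{\bm t}\Vert_2\le\Vert\tilde\rho_l\Vert_2$. For $N\ge2n$, Lemma \ref{lem:probe} and Eq.~(\ref{eq:hoeffding}) give
\begin{equation}\label{eq:general}
\Var w\le\sum_{l=1}^n\Big(\frac6N\Big)^l\,l!\binom nl^2\Vert\tilde\rho_l\Vert_2^2 .
\end{equation}
With $q=I/k$ the $l$th term is at most $(6k^2n^2/N)^l$. This proves the claim for arbitrary states.

\emph{Fock input without a dominant mode.} Put
\begin{equation}\label{eq:SigmaS}
\Sigma=\sum_as_a^{2/3},\qquad S=\Big(\sum_{a\ge2}s_a^{2/3}\Big)^{3/2},\qquad\text{so that}\quad \Sigma S^{2/3}\le\Lambda^{2/3}\le2\Sigma S^{2/3}.
\end{equation}
The marginals of a Fock state are $\rho_l=\binom nl^{-1}\sum_{|\alpha|=l}\prod_a\binom{s_a}{\alpha_a}\lvert\alpha\rangle\langle\alpha\rvert$. With $q_a=s_a^{2/3}/\Sigma$,
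\[
l!\binom nl^2\Vert\tilde\rho_l\Vert_2^2\le\sum_{|\alpha|=l}\frac{l!}{\alpha!}\prod_a\Big(\frac{s_a}{q_a}\Big)^{2\alpha_a}=\Sigma^{3l}.
\]
So $\Var w\le\sum_{l\ge1}(6\Sigma^3/N)^l$. If $s_1\le3S$, then $\Sigma\le4S^{2/3}$ and $n\le\Sigma^3\le8\Lambda$, and the theorem follows.

\emph{Fock input with a dominant mode.} Suppose $s_1>3S$. Then $n':=n-s_1\le S$, $n'\le n/4$ and $\Lambda\ge s_1S$. Take $q_1=1/2$ and $q_a=s_a^{2/3}/(2S^{2/3})$ for $a\ge2$. Then $\sum_{a\ge2}(s_a/q_a)^2=4S^2$.

We now build each sample from two photons, as $\hat E=\hat E'+\hat E''$. The first photon enters mode $1$ of a further copy of the circuit. If it is detected in mode $\tau$, then $\hat E'$ equals $\lvert1\rangle\langle1\rvert$ at $\tau$ and vanishes elsewhere. The second photon is prepared in the state (\ref{eq:probe}), and $\hat E''$ is the earlier estimator with its $(1,1)$ entry deleted. Thus $\E\hat E=E$. The centered parts $Z'$ and $Z''$ are independent, so
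\begin{equation}\label{eq:split}
\E|H(Z_1,\dots,Z_l,E,\dots)|^2\le\sum_{i+j=l}\binom liV_{ij},\qquad V_{ij}:=\E|H(Z'_1,\dots,Z'_i,\hat E''_{i+1},\dots,\hat E''_{i+j},E,\dots)|^2 .
\end{equation}

We bound $V_{ij}$. Write $\rho=\lvert\Psi\rangle\langle\Psi\rvert$, $u=U\lvert1\rangle$ and $\Pi=uu^\dagger$. For $\bm a\in[k]^j$ with multiplicity vector $\alpha$, let
\[
\Psi_{\bm a}=\big(\langle1\rvert^{\otimes i}\otimes\langle\bm a\rvert\otimes U^{\otimes(n-i-j)}\big)\Psi=\Vert\Psi_{\bm a}\Vert\,\Phi_\alpha .
\]
We omit the $\bm a$ with $\Psi_{\bm a}=0$. The $\Phi_\alpha$ are the images under $U$ of distinct Fock states, so they are orthonormal, and each has at most $n'$ excitations. With $(n)_l=n!/(n-l)!$,
\[
\Vert\Psi_{\bm a}\Vert^2\le\frac{s_1^i\prod_as_a^{\alpha_a}}{(n)_{i+j}} .
\]
Fix the modes $\bm t\in[m]^j$ in which the photons of the second kind are detected. Let $O$ be the diagonal operator on the other $\nu=n-j$ factors given by $o$ with these $j$ arguments fixed. For $\bm\tau\in[m]^i$, put $f_{\alpha\beta}(\bm\tau)=\langle\bm\tau\otimes\Phi_\alpha|O|\bm\tau\otimes\Phi_\beta\rangle$. Let $f^\circ_{\alpha\beta}$ be this function centered in each variable with respect to the distribution $|u_\tau|^2$. Multiplication by $u_\tau$ turns centering into the projector $1-\Pi$. Hence
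\[
\Theta_{\alpha\beta}:=\E_{\bm\tau}|f^\circ_{\alpha\beta}|^2=\big\Vert\big((1-\Pi)^{\otimes i}\otimes\langle\Phi_\alpha\rvert\big)\,O\,(u^{\otimes i}\otimes\Phi_\beta)\big\Vert^2 .
\]
The random variable in $V_{ij}$ is $\sum'_{\bm a,\bm b}\Vert\Psi_{\bm a}\Vert\Vert\Psi_{\bm b}\Vert f^\circ_{\alpha\beta}(\bm\tau)\prod_l(K_{r_l})_{a_lb_l}$, where the prime excludes pairs with $a_l=b_l=1$ for some $l$. Lemma \ref{lem:probe} gives
\begin{equation}\label{eq:Vij}
V_{ij}\le3^j\max_{\bm t}{\sum_{\bm a,\bm b}}'\ \frac{\Vert\Psi_{\bm a}\Vert^2}{q^\alpha}\,\Theta_{\alpha\beta}\,\frac{\Vert\Psi_{\bm b}\Vert^2}{q^\beta}.
\end{equation}
The sum is empty unless $j\le2n'$, so we may assume $\nu\ge n/2$. By Lemma \ref{lem:swap} and the orthonormality of the $\Phi_\alpha$, each column sum of $\Theta$ is at most $\eta_i=(48in'/n)^i$, where $\eta_0=1$. Since $f_{\beta\alpha}=\bar f_{\alpha\beta}$, the matrix $\Theta$ is symmetric. Its operator norm is therefore at most $\eta_i$.

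Split the sum (\ref{eq:Vij}) according to the disjoint sets $\{l:a_l=1\}$ and $\{l:b_l=1\}$. There are $3^j$ choices. Fix one, with sizes $j_1$ and $j_2$, and collect the terms with equal multiplicity vectors. The sum becomes $\sum_{\alpha,\beta} x_\alpha\Theta_{\alpha\beta}y_\beta$, where
\[
x_\alpha\le\frac{s_1^i(2s_1)^{j_1}}{(n)_{i+j}}\,(j-j_1)!\prod_{a\ge2}\frac{(s_a/q_a)^{\alpha_a}}{\alpha_a!},\qquad
\Vert x\Vert\le\frac{s_1^i(2s_1)^{j_1}}{(n)_{i+j}}\sqrt{j!}\,(2S)^{j-j_1}.
\]
The same bounds hold for $y$ with $j_2$. Since $j_1+j_2\le j$ and $s_1\ge S$,
\[
V_{ij}\le\frac{s_1^{2i}\,\eta_i\,j!\,(36s_1S)^j}{(n)_{i+j}^2}.
\]
Substitute this into Eqs.~(\ref{eq:split}) and (\ref{eq:hoeffding}), and use $i^i\le e^ii!$. For $M\ge C\Lambda$ we obtain
\[
\Var\hat h\le\sum_{(i,j)\ne(0,0)}\Big(\frac{96e\,s_1n'}M\Big)^i\Big(\frac{72s_1S}M\Big)^j\le\frac{C\Lambda}M .
\]

Finally, prepare all $N$ photons in the equal superposition of the two probe states, and let $M=\lfloor N/4\rfloor$. The event that at least $M$ photons of each kind are detected has a probability $\pi_*\ge1-4/N$, which does not depend on $U$. On this event let $w=\hat h/\pi_*$, averaged over all ways of forming $M$ pairs. Otherwise let $w=0$. Then $w$ is symmetric, $\E w=h(U)$ and $\Var w\le C\Lambda/M+8/N$.
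\end{proof}

\section{Proof of Theorem 2}
\label{apx:2}

We construct two distributions of $U$ that the MPQNN separates and a given IPN does not. The first two lemmas reduce the IPN to a product of simple distributions. Call a random variable $f$ $\sigma$-subgaussian if $\log\E e^{\lambda(f-\E f)}\le\sigma^2\lambda^2/2$ for all real $\lambda$. The first lemma uses the information argument of \cite{Xu2017}.

\begin{lemma}\label{lem:decouple}
Let $U$ be random. Suppose that $\Pr(y_l\in Y\mid U)$ is $\sigma$-subgaussian for every photon $l$ of an IPN and every set $Y$ of detectors. Then the law of $(y_1,\dots,y_N)$ is within total variation distance $\sigma N^{3/2}\sqrt{2\log(m^2+1)}$ of the product of its marginals.
\end{lemma}

\begin{proof}
The state vector of each photon is affine in the entries of $U$, so it lies in a fixed subspace of dimension at most $m^2+1$. Holevo's bound and conditional independence give $I(U;y_1,\dots,y_{l-1})\le N\log(m^2+1)$.

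Let $D$ be the relative entropy of the posterior law of $U$, given $y_1,\dots,y_{l-1}$, from its prior. By the Donsker--Varadhan inequality, the posterior and prior means of a $\sigma$-subgaussian variable differ by at most $\sigma\sqrt{2D}$. So the conditional law of $y_l$ is within $\sigma\sqrt{2D}$ of its marginal. The mean of $D$ is the mutual information above. Apply Jensen's inequality and sum over $l$.
\end{proof}

Let $b\in\{2,3\}$, and divide the output modes into $b$ groups of size $m/b\ge k$. Given positive semidefinite $k\times k$ matrices $E_j$ with $\sum_jE_j=I$, one for each group, choose a unitary $U'$ that maps $v\in\CC^k$ to $\bigoplus_j\sqrt{E_j}\,v$, with the $j$th summand placed in group $j$. Put
\begin{equation}\label{eq:haar}
U=\Big(\bigoplus_jW_j\Big)U'\,(I_k\oplus W),
\end{equation}
with independent Haar unitaries $W_j$ and $W$. For every such $U$, detection in group $j$ acts on the first $k$ input modes as the effect $E_j$.

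\begin{lemma}\label{lem:haar}
For each photon of an IPN there are $k\times k$ matrices $\Gamma_{y,j}\ge0$, independent of the $E_j$, with the following properties. The sum $\sum_y\Gamma_{y,j}$ does not depend on $j$ and has trace at most one. Under Eq.~(\ref{eq:haar}), the marginal law of the photon is
\begin{equation}\label{eq:marginal}
p(y)=c_y+\sum_j\Tr(E_j\Gamma_{y,j}),
\end{equation}
where $c_y\ge0$ depends on the $E_j$ only through their traces. The joint law of the $N$ photons is within $\eta=CN^{3/2}\sqrt{(\log m)/m}$ of the product of these marginals.
\end{lemma}

\begin{proof}
Let $\phi$ be the part of the initial state in $\CC^R\otimes\CC^m$. Averaging over the $W_j$ removes all coherence among the groups and the idle modes, and leaves each group maximally mixed. Averaging over $W$ turns the effect of group $j$ on all $m$ input modes into $E_j'=E_j\oplus\frac{m/b-\Tr E_j}{m-k}I$. So $p(y)$ is a constant from the idle modes plus $\sum_j\langle\phi|M_{y,j}\otimes E_j'|\phi\rangle$, where $(M_{y,j})_y$ is a POVM on $\CC^R$ for each $j$. Take $\Gamma_{y,j}$ to be the compression of $\Tr_{\CC^R}[(M_{y,j}\otimes I)\lvert\phi\rangle\langle\phi\rvert]$ to $\CC^k$.

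For the last claim we use Corollary 17 of \cite{Meckes2013}. It states that an $\ell$-Lipschitz function of independent Haar unitaries of dimension at least $d$, for the Euclidean sum of the Hilbert--Schmidt metrics, exceeds its mean by $t$ with probability at most $e^{-dt^2/(12\ell^2)}$. Detection probabilities are $2\sqrt2$-Lipschitz in these unitaries, and $d\ge m/3$. They are therefore $C/\sqrt m$-subgaussian, and Lemma \ref{lem:decouple} applies.
\end{proof}

Let $A$ and $B$ be the odd and even indices in $[k]$. Put $Z_A=\sum_{a\in A}s_a^{2/3}$, $Z_B=\sum_{b\in B}s_b^{2/3}$ and $Z=Z_AZ_B$. Since $\bm s$ is sorted, $Z_A\ge\Sigma/2$ and $Z_B\ge S^{2/3}/2$. With Eq.~(\ref{eq:SigmaS}) and $k\le3|B|$, this gives
\begin{equation}\label{eq:Z}
\Lambda^{2/3}\le8Z,\qquad k\le3Z_B\le3Z_A .
\end{equation}
Let $D_A$ and $D_B$ be diagonal, with entries $D_a=s_a^{-1/3}/(2Z_A)$ and $D_b=s_b^{-1/3}/(2Z_B)$. All entries are at most $1/2$, and $\sum_{a\in[k]}s_aD_a=1$. For $X\in\mathbb R^{A\times B}$ define
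\begin{equation}
V(X)=\begin{pmatrix}I-D_A&X\\X^T&-(I-D_B)\end{pmatrix},\qquad E_\pm=\frac{I\pm V(X)}2,\qquad \Vert X\Vert_{\bm s}^2=\sum_{a,b}s_as_bX_{ab}^2 .
\end{equation}
Call $X$ \emph{admissible} if $XX^T\le D_A$ and $X^TX\le D_B$. Then $E_\pm\ge0$ by the Schur complement criterion. For the circuits (\ref{eq:haar}) built from $E_\pm$, the parity has expectation $h_X=\langle\Psi|V(X)^{\otimes n}|\Psi\rangle$.

\begin{lemma}\label{lem:parity}
Let $n_B=\sum_{b\in B}s_b$. If $\Vert X\Vert_{\bm s}^2\le1/12$, then $(-1)^{n_B}(h_0-h_X)\ge\Vert X\Vert_{\bm s}^2/8$.
\end{lemma}

\begin{proof}
The number $h_X$ is the coefficient of $\prod_az_a^{s_a}$ in $\prod_a(V(X)z)_a^{s_a}$. Put $\lambda_a=1-D_a$. Then $\lambda_a\ge4^{-D_a}$, so $(-1)^{n_B}h_0=\prod_a\lambda_a^{s_a}\ge1/4$. Collecting the terms with $r$ factors from each off-diagonal block gives
\[
\frac{h_X}{h_0}=\sum_{r\ge0}(-1)^r\sum_{|\alpha|=|\beta|=r}\ \prod_{a\in A}\binom{s_a}{\alpha_a}\lambda_a^{-\alpha_a}\prod_{b\in B}\binom{s_b}{\beta_b}\lambda_b^{-\beta_b}\ \frac{(\perm X_{\alpha,\beta})^2}{\alpha!\,\beta!},
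\]
where $X_{\alpha,\beta}$ repeats the rows and columns of $X$ with multiplicities $\alpha$ and $\beta$. Let $Y_{ab}=X_{ab}\sqrt{s_as_b/(\lambda_a\lambda_b)}$ and $y=\Vert Y\Vert_2^2$. Then $\Vert X\Vert_{\bm s}^2\le y\le4\Vert X\Vert_{\bm s}^2\le1/3$.

The inner sum equals $y$ for $r=1$. In general it is at most $\sum_{\alpha,\beta}(\perm Y_{\alpha,\beta})^2/(\alpha!\beta!)$. This is the squared Hilbert--Schmidt norm of $Y^{\otimes r}$ on symmetric tensors, so it is at most $y^r$. Hence $h_X/h_0\le1-y+y^2/(1-y)\le1-y/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a bounded IPN and put $\tau=2N/Z^{3/2}$. By Eq.~(\ref{eq:Z}) it suffices to show $\tau\ge c$. So assume $\tau\le1$, which implies $N\le n^3$.

\emph{Information available to the IPN.} The traces of $E_\pm$ do not depend on $X$. The marginal (\ref{eq:marginal}) of photon $l$ is therefore affine in $X$, say $p_X(y)=p_0(y)+\langle d_y,X\rangle$. Let $a_\pm$ and $b_\pm$ be the traces of the diagonal blocks of $\Gamma_{y,\pm}$ on $A$ and $B$. Then $p_0(y)\ge(a_++b_-)/2$. Since $\Gamma_{y,\pm}\ge0$,
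\[
\Vert d_y\Vert_2^2\le\big(\sqrt{a_+b_+}+\sqrt{a_-b_-}\big)^2\le(a_++b_-)(b_++a_-)\le2p_0(y)(b_++a_-).
\]
By Lemma \ref{lem:haar}, $\sum_y(b_++a_-)\le1$. So the operator $J_l=\sum_yd_yd_y^T/p_0(y)$ on $\mathbb R^{A\times B}$ has trace at most $2$. Outcomes with $p_0(y)=0$ have $d_y=0$ and are omitted. Put $J=\sum_lJ_l$.

\emph{Choice of the perturbation.} Let $Q$ be the diagonal operator on $\mathbb R^{A\times B}$ with entries $(s_as_b)^{2/3}/Z$, so that $\Tr Q=1$. Put $\tilde J=Z^{-3/2}Q^{-1/4}JQ^{-1/4}$. Then $\Tr(Q^{1/2}\tilde J)\le\tau$. Let $P$ project onto the nonnegative eigenspaces of $Y=2\tau Q^{1/2}-\tilde J$. Both $P\tilde JP$ and $PYP$ lie between $0$ and $2\tau PQ^{1/2}P$, and $Y\le PYP$. It follows that
\begin{equation}\label{eq:P}
\Vert P\tilde JP\Vert_2\le2\tau,\qquad \tau\le\Tr(Q^{1/2}Y)\le2\tau\Tr(Q^{1/2}PQ^{1/2}P)\le2\tau\Tr(QP).
\end{equation}
In particular $\Tr(QP)\ge1/2$. Let $\xi$ be a standard Gaussian element of $\mathbb R^{A\times B}$, let $\delta=10^{-3}$, and set
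\[
X=\delta Z^{-3/4}Q^{-1/4}P\xi,\qquad\text{that is,}\quad X_{ab}=\delta Z^{-1/2}(s_as_b)^{-1/6}(P\xi)_{ab}.
\]
The Gaussian quadratic form $\Vert X\Vert_{\bm s}^2=\delta^2\Vert Q^{1/2}P\xi\Vert_2^2$ has mean in $[\delta^2/2,\delta^2]$, and its second moment is at most three times its squared mean. By the Paley--Zygmund inequality it is at least $\delta^2/4$ with probability at least $1/12$. By Markov's inequality it exceeds $1/12$ with probability at most $12\delta^2$.

For admissibility, view $\xi$ and $P\xi$ as matrices. Since $P\xi=\E[\xi\mid P\xi]$, their operator norms satisfy $\E\Vert P\xi\Vert\le\E\Vert\xi\Vert\le\sqrt{|A|}+\sqrt{|B|}\le\sqrt{2k}$, where the middle step is Gordon's bound \cite{Davidson2001}. By Eq.~(\ref{eq:Z}), both $\Vert D_A^{-1/2}X\Vert$ and $\Vert XD_B^{-1/2}\Vert$ have mean at most $\sqrt{12}\,\delta$. So $X$ fails to be admissible with probability at most $7\delta$. Altogether the event
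\[
\mathcal G=\{X\text{ is admissible and }\delta^2/4\le\Vert X\Vert_{\bm s}^2\le1/12\}
\]
has probability at least $1/14$. It is invariant under $X\mapsto-X$.

\emph{Indistinguishability.} Let $\mathbb P_X$ be the product of the $N$ marginals. Let $\mathbb P_*$ be its average over $X$ conditioned on $\mathcal G$. With $X'$ an independent copy of $X$, and $\E_{\mathcal G}$ denoting the expectation with both conditioned on $\mathcal G$,
\[
1+\chi^2(\mathbb P_*\Vert\mathbb P_0)=\E_{\mathcal G}\prod_l(1+\langle X,J_lX'\rangle)\le\E_{\mathcal G}\,e^{\langle X,JX'\rangle}=\E_{\mathcal G}\cosh\langle X,JX'\rangle .
\]
Here each factor of the product is nonnegative, because it equals $\sum_yp_X(y)p_{X'}(y)/p_0(y)$. Since $\cosh\ge1$, we can remove the conditioning and use Eq.~(\ref{eq:P}):
\[
\chi^2(\mathbb P_*\Vert\mathbb P_0)\le14^2\big(\E\,e^{\langle X,JX'\rangle}-1\big)=14^2\Big(\det\big(I-\delta^4(P\tilde JP)^2\big)^{-1/2}-1\Big)\le C\tau^2 .
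\]

Now draw $U$ from Eq.~(\ref{eq:haar}), either with $X=0$ or with $X$ conditioned on $\mathcal G$. By Lemma \ref{lem:haar}, the two means of $\tilde h(U)$ differ by at most $C\tau+4\eta$. By Lemma \ref{lem:parity}, the two means of $h(U)$ differ by at least $\delta^2/32$. Take $\epsilon_0=\delta^2/128$. Since $N\le n^3$, the condition $m\ge Cn^{10}$ with large $C$ ensures $4\eta\le\epsilon_0$. An error of at most $\epsilon_0$ then forces $C\tau\ge\epsilon_0$. The formula for $N_{\epsilon_0}(\bm s)$ follows with Theorem \ref{thm:upper}.
\end{proof}

\section{Proof of Theorem 3}
\label{apx:3}

Let $\kappa=3^d$ be the largest power of three not exceeding $n/2$, so that $\kappa>n/6$. Put $\epsilon=1/\kappa$, $\zeta=e^{2\pi i/3}$ and $\beta_\pm=1-\epsilon+\epsilon\zeta^{\pm1}$. As $n\to\infty$,
\begin{equation}\label{eq:signal}
\im\beta_\pm^\kappa\to\pm e^{-3/2}\sin(\sqrt3/2),\qquad e^{-3/2}\sin(\sqrt3/2)>0.16 .
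\end{equation}
Index a basis of $\CC^\kappa$ by $a\in\mathbb F_3^d$. The hidden parameter $\theta$ consists of a uniform nonzero $v\in\mathbb F_3^d$ and independent uniform phases $\phi_a$. Define
\begin{equation}
T\lvert a\rangle=e^{i(\phi_{a+v}-\phi_a)}\lvert a+v\rangle,\qquad G_\pm=I+\beta_\pm T+\bar\beta_\pm T^\dagger .
\end{equation}
Then $T^3=I$ and $\perm T=1$. Each $G_\pm$ is a nonnegative combination of spectral projectors of $T$, so $G_\pm\ge0$. We call the sets $\{a,a+v,a+2v\}$ \emph{lines}. The next lemma says that a probe chosen without knowing $\theta$ reveals very little about the sign.

\begin{lemma}\label{lem:lines}
For every fixed nonzero $\Gamma\ge0$,
\begin{equation}
\E_\theta\frac{[\Tr\Gamma(G_+-G_-)]^2}{\Tr\Gamma(G_++G_-)}\le\frac{C\log\kappa}{\kappa^3}\Tr\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
The function $x^2/y$ is subadditive and homogeneous, so we may take $\Gamma=\gamma\gamma^\dagger$ with $\Vert\gamma\Vert=1$. Fix $v$ and put $z_a=e^{-i\phi_a}\gamma_a$. For a line $\lambda$ with consecutive entries $z_1,z_2,z_3$, of moduli $r_1,r_2,r_3$, define
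\[
D_\lambda=|z_1+z_2+z_3|^2,\qquad \Delta_\lambda=\im(\bar z_1z_2+\bar z_2z_3+\bar z_3z_1),\qquad \mu_\lambda=r_1^2+r_2^2+r_3^2 .
\]
Let $D=\sum_\lambda D_\lambda$. We have $G_+-G_-=i\sqrt3\,\epsilon(T-T^\dagger)$ and $G_++G_-=(2-3\epsilon)(I+T+T^\dagger)+3\epsilon I$. So the ratio in the lemma is at most $12\epsilon^2(\sum_\lambda\Delta_\lambda)^2/(D+\epsilon)$. Conjugating the entries of one line preserves their law and $D_\lambda$, and changes the sign of $\Delta_\lambda$. The cross terms therefore have mean zero, and it remains to bound
\[
\mathcal I=\sum_\lambda\E_\phi\frac{\Delta_\lambda^2}{D+\epsilon}.
\]

First consider one line. With $y=z_1+z_2+z_3$,
\[
\Delta_\lambda=\im\big(\bar y(z_2-z_3)\big)+3\im(\bar z_2z_3).
\]
The square of the first term is at most $2\mu_\lambda D_\lambda$. For the second, let $\psi$ be the angle between $z_2$ and $z_3$, and let $x=|z_2+z_3|^2=r_2^2+r_3^2+2r_2r_3\cos\psi$. The mean of $(D_\lambda+\epsilon)^{-1}$ over the phase of $z_1$ is
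\[
\big((r_1^2+x+\epsilon)^2-4r_1^2x\big)^{-1/2}\le\big((r_1^2-x)^2+\epsilon^2\big)^{-1/2}.
\]
Since $|\im(\bar z_2z_3)|=r_2r_3|\sin\psi|$, changing variables from $\psi$ to $x$ gives
\begin{equation}\label{eq:oneline}
\E_\phi\frac{\Delta_\lambda^2}{D_\lambda+\epsilon}\le4\mu_\lambda+\frac{9r_2r_3}\pi\int_0^2\frac{dx}{\sqrt{(r_1^2-x)^2+\epsilon^2}}\le C\mu_\lambda\log\kappa .
\end{equation}

Next put $\Omega=\sum_a|\gamma_a|^2|\gamma_{a+v}|^2$. We claim that $\mathcal I\le C\Omega\log\kappa$. If $\Omega\ge1/192$, this follows by summing Eq.~(\ref{eq:oneline}), since $\sum_\lambda\mu_\lambda=1$. Suppose $\Omega<1/192$. Direct calculation gives
\[
\sum_\lambda\E_\phi\Delta_\lambda^2=\frac\Omega2,\qquad \E_\phi D_\lambda=\mu_\lambda,\qquad \sum_\lambda\Var D_\lambda=2\Omega,\qquad |D_\lambda-\mu_\lambda|\le2\sqrt{3\Omega}\le\frac14 .
\]
The event $D\ge1/2$ contributes at most $\Omega$ to $\mathcal I$. If $D<1/2$, then $|\sum_{\lambda'\ne\lambda}(D_{\lambda'}-\mu_{\lambda'})|>1/4$ for each $\lambda$. This last event is independent of the phases on $\lambda$, and by Chebyshev's inequality it has probability at most $32\Omega$. Together with Eq.~(\ref{eq:oneline}), this proves the claim. Finally, $\E_v\Omega\le1/(\kappa-1)$.
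\end{proof}

We use the lemma as follows. Suppose that, given $\theta$ and the sign, each photon has a marginal $p_\pm$ with
\begin{equation}\label{eq:disc}
\E_\theta\sum_y\frac{(p_+(y)-p_-(y))^2}{p_+(y)+p_-(y)}\le\frac{C\log\kappa}{\kappa^3}.
\end{equation}
The sum dominates the squared Hellinger distance, which is subadditive over products. So the two product laws have mean total variation distance at most $C\sqrt{N\kappa^{-3}\log\kappa}$. Suppose also that the joint laws are within $o(1)$ of these products, and that the means of $h$ under the two signs differ by at least $0.32-o(1)$. A bounded IPN with error at most $1/10$ must then satisfy
\begin{equation}\label{eq:finish}
0.12-o(1)\le C\sqrt{N\kappa^{-3}\log\kappa},
\end{equation}
which gives $N\ge cn^3/\log n$.

\begin{proof}[Proof of Theorem \ref{thm:phase}]
We may assume $N\le n^3$. In each part we check the three conditions above.

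\emph{Part (a).} Let $M=n^{20}$. The main modes are the pairs $(a,j)\in\mathbb F_3^d\times[M]$, and we call $j$ the column. The block $U_0$ sends the photon labeled $a$ to $M^{-1/2}\sum_j\lvert a,j\rangle$. The block $U_1$ applies $\lvert a\rangle\mapsto\kappa^{-1/2}\sum_\xi\zeta^{a\cdot\xi}\lvert\xi\rangle$ in every column.

Each of $d$ further photons passes through its own three-mode Fourier interferometer. When the data phases in the $i$th one are $1,\zeta^{v_i},\zeta^{2v_i}$, its output port is $v_i$ with certainty. The remaining photons stay in separate modes, whose phases we set to zero. The observable reads $v$ from the $d$ interferometers, and assigns the weight $\im\prod_l\zeta^{v\cdot\xi_l}$, where $\xi_1,\dots,\xi_\kappa$ label the detections in the main modes. The Fourier transform turns multiplication by $\zeta^{v\cdot\xi}$ into the shift by $v$. So, on data that encode $v$ in this way, the output is the imaginary part of the permanent of a monomial matrix:
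\begin{equation}\label{eq:hphase}
h=\im\prod_a\Big(\frac1M\sum_je^{i(x_{a,j}-x_{a+v,j})}\Big).
\end{equation}

Fix an IPN. Call a column \emph{heavy} if some photon of the IPN passes through its phase shifters with probability above $M^{-1/2}$. There are at most $N\sqrt M$ heavy columns. Choose a linear form $\ell$ on $\mathbb F_3^d$ with $\ell(v)=1$. In heavy columns set $x_{a,j}=\phi_a$. In the other columns, for $a$ on the line $\lambda$, set
\[
e^{ix_{a,j}}=e^{i\phi_a}\,e^{i\psi_{\lambda,j}}\,\zeta^{\pm b_{\lambda,j}\ell(a)} .
\]
Here the $\psi_{\lambda,j}$ are uniform phases and the $b_{\lambda,j}$ are Bernoulli variables of mean $\epsilon$, all independent. Given $\theta$, such a column has $\E e^{ix_{a,j}}=0$ and $\E e^{i(x_{a,j}-x_{a',j})}=(G_\pm)_{aa'}$.

The phases $\phi_a$ cancel in the product (\ref{eq:hphase}). After they are removed, each factor has modulus at most one and is within $2(N+1)/\sqrt M$ of $\beta_\mp$ in mean. So $\E h=\im\beta_\mp^\kappa+o(1)$, and Eq.~(\ref{eq:signal}) gives the required separation.

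After the phase shifters, the state of an IPN photon is $\chi_*+\sum_j\chi_j$, with the sum over the columns that are not heavy. The vector $\chi_*$ depends only on $\theta$. Given $\theta$, the $\chi_j$ are independent and have mean zero. They lie in orthogonal subspaces and have norm at most $M^{-1/4}$. The amplitude of $\chi_j$ at a detector $y$ is $\sum_a\bar\gamma_{y,j,a}e^{ix_{a,j}}$, for fixed vectors with $\sum_{y,j}\Vert\gamma_{y,j}\Vert^2\le1$. Hence
\[
p_\pm(y)=c_y(\theta)+\sum_j\gamma_{y,j}^\dagger G_\pm\gamma_{y,j},
\]
where $c_y(\theta)\ge0$ does not depend on the sign. Lemma \ref{lem:lines} gives Eq.~(\ref{eq:disc}).

For the joint law we use Talagrand's convex concentration inequality \cite{Talagrand1995}. It states that a convex $1$-Lipschitz function of independent vectors of norm at most $\varrho$ deviates from its median by $t$ with probability at most $4e^{-t^2/(16\varrho^2)}$. The square root of a detection probability is such a function of the $\chi_j$, and it takes values in $[0,1]$. Given $\theta$, detection probabilities are therefore $CM^{-1/4}$-subgaussian. By Lemma \ref{lem:decouple}, the joint law is within $CN^{3/2}M^{-1/4}\sqrt{\log n}=o(1)$ of the product law. So Eq.~(\ref{eq:finish}) applies.

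\emph{Part (b).} Take $m=3n^{10}$ and three output groups, labeled by $j\in\mathbb F_3$. Assign the weight $\im\prod_l\zeta^{j_l}$, where $j_1,\dots,j_n$ are the groups of the detected photons. Draw $U$ from Eq.~(\ref{eq:haar}), with
\[
E_j^\pm=\tfrac13\big(I+\zeta^{-j}\beta_\pm T+\zeta^j\bar\beta_\pm T^\dagger\big)
\]
on the first $\kappa$ input modes, and with the other $n-\kappa$ occupied modes sent to group $0$. Since $\sum_j\zeta^jE_j^\pm=\beta_\pm T$, the output is $h=\im\perm(\beta_\pm T)=\im\beta_\pm^\kappa$.

The traces of the $E_j^\pm$ do not depend on the sign. The operator $\zeta^{-j}T$ has the same law as $T$, since the factor can be absorbed into the $\phi_a$. So each pair $(3E_j^+,3E_j^-)$ has the law of $(G_+,G_-)$. Lemmas \ref{lem:haar} and \ref{lem:lines}, with the subadditivity of $x^2/y$, give Eq.~(\ref{eq:disc}) and $\eta=o(1)$. The two distributions of $U$ do not depend on the IPN. The bound on the difference of the means of $\tilde h$ can therefore be averaged over a shared random seed, and Eq.~(\ref{eq:finish}) holds for randomized IPNs.
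\end{proof}

\end{document}
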